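# Asymptotically optimal approximation of the two-stage stochastic set multicover problem for each demand distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the finite-scenario two-stage stochastic set multicover problem with simple recourse. Its best known approximation ratio is $H(\Delta)\approx\ln\Delta$, where $\Delta$ bounds the set sizes. We give a deterministic algorithm whose ratio depends on the demand distributions and never exceeds $H(\Delta)$. For every distribution, this ratio is optimal within a factor $1+o(1)$ as $\Delta\to\infty$ on the instances whose demands all have that distribution, unless NP = ZPP.

The ratio is $\ln\ln\Delta-\ln\ln\ln\Delta+O(1)$ for Poisson demands and tends to an explicit constant for geometric demands. In these two cases the parameter of the distribution is fixed, the distribution is truncated no earlier than $\ln^2\Delta$, and either the variables have no upper bounds or the penalties are at most $\Delta$ times the positive set costs.

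*Keywords:* set multicover problem, stochastic programming, approximation algorithm, hardness of approximation

---

## 1. Introduction

An instance of the set multicover problem (SMC) consists of a ground set $U$, a family $\mathcal S$ of subsets of $U$ with costs $c(S)\in\mathbb Q_+$, and an integer demand for each element. The task is to buy copies of sets as cheaply as possible so that each element is covered as often as it demands. Unit demands give the set cover problem (SC). Throughout, $\Delta\ge2$ is an integer upper bound on the set sizes, and $H(\Delta)=1+\frac12+\dots+\frac1\Delta$.

Takazawa [1] studied a two-stage version with simple recourse, called Stochastic SMC. The demand $r_e\in\mathbb Z_+$ of $e$ is random and is described by a finite list of scenarios with rational probabilities. Sets are bought before the demands are known, and each missing unit at $e$ then costs $\pi_e\in\mathbb Q_+$. Write $x(e)=\sum_{S\ni e}x_S$ and $f_e(y)=\pi_e\,\mathbb E(r_e-y)^+$. The problem is

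$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{S\in\mathcal S}c(S)x_S+\sum_{e\in U}f_e(x(e))\\ \text{subject to}&x_S\in\mathbb Z_+,\quad x_S\le d(S)\qquad\forall S\in\mathcal S,\end{array}\tag{1}$$

where $d(S)\in\mathbb Z_+\cup\{\infty\}$. In the application in [1], elements are time periods, sets are shifts, and $r_e$ counts the couriers needed in period $e$.

The greedy algorithm has ratio $H(\Delta)$ for SC and SMC [2, 3, 4], and the main theorem of [1] gives the same ratio for (1). For SC, the leading term cannot be improved: building on Feige [5], Trevisan [6] proved hardness within $\ln\Delta-O(\ln\ln\Delta)$. Gupta et al. [7] obtained $H(\Delta)-\Omega(\ln^2\Delta/\Delta)$ for SC with fixed $\Delta$. For SMC without upper bounds and with smallest demand $b$, Chen et al. [8] obtained $1+\gamma+10\ln(1+\sqrt\gamma)$, where $\gamma=\ln(\Delta+1)/b$. Applied to the scenario formulation of (1), their bound is governed by the smallest positive demand in any scenario. It therefore does not improve on $H(\Delta)$ if a demand can equal 1.

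The hard instances of SC have very special demands. We determine, asymptotically, the best ratio for each demand distribution separately, by an algorithm (Theorem 1) and a matching hardness result (Theorem 2). Theorem 3 evaluates the bounds. Without upper bounds, it gives the following values as $\Delta\to\infty$, with $\mu$ and $q$ fixed. All are optimal within the stated error unless NP = ZPP.

| Demand distribution | Ratio in [1] | Ratio in this paper |
|---|---|---|
| fixed, with largest value $R\ge1$ | $H(\Delta)$ | $(\ln\Delta)/R+O(\ln\ln\Delta)$ |
| Poisson with parameter $\mu$, truncated at $R\ge\ln^2\Delta$ | $H(\Delta)$ | $\ln\ln\Delta-\ln\ln\ln\Delta-1-\ln\mu+o(1)$ |
| geometric with parameter $q$, truncated at $R\ge\ln^2\Delta$ | $H(\Delta)$ | $\ln(1/q)/(1-q)+o(1)$ |

The last two rows extend to arbitrary upper bounds if penalties are at most $\Delta$ times the positive set costs, with error $O(1)$ in the Poisson row. For 0/1 demands, and hence in the worst case over all distributions, we claim nothing better than $H(\Delta)$. We do observe that $H(\Delta)$ can be reached without solving an LP, which answers a question in [1].

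The closest earlier work concerns maximizing a concave function of the coverage under a cardinality constraint. There, Barman et al. [9], Dudycz et al. [10] and, in general form, Barman, Fawzi and Fermé [11] expressed the optimal ratio through a Poisson variable. Paccagnan and Gairing [12] did the same for congestion games. We take the convex-order argument from [9, 11]. Our reduction adapts Feige's partition gadget as used in [10, 11], together with random sparsification in the spirit of [6]. Rounding followed by repair is also a known technique [13, 14]. What we add is the ratio for the minimization problem (1), including its joint dependence on the distribution, the set size and the upper bounds.

## 2. Algorithm

We first define the ratio. A *profile* is a triple $\mathcal P=(r,A,\Theta)$. Here $r$ is a random variable on $\mathbb Z_+$ with finite support and rational probabilities, $A\in\mathbb Z_+\cup\{\infty\}$, and $\Theta\in(0,\infty]$. An element $e$ *fits* $\mathcal P$ if

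- $r_e$ is distributed as $r$;
- the finite bounds $d(S)$ of the sets containing $e$ sum to at most $A$;
- $\pi_e\le\Theta c(S)$ for each $S\ni e$ with $c(S)>0$.

Every element fits $(r_e,\infty,\infty)$. If there are no upper bounds, it fits $(r_e,0,\infty)$.

For an integer $0\le a\le A$ and a real $0\le\theta\le\Theta$, the *curve* $\varphi=\varphi_{a,\theta}$ of $\mathcal P$ is

$$\varphi(y)=\sum_{i\ge1}g_i\min\{1,(i-y)^+\}\quad(y\ge0),\qquad g_i=\min\{1,\theta\Pr[r\ge a+i]\}.\tag{2}$$

It is convex, nonincreasing and linear between consecutive integers, and $\varphi(k)=\sum_{i>k}g_i$ for $k\in\mathbb Z_+$. Let $\mathrm{Po}(z)$ be a Poisson variable with mean $z$, and put

$$F(z)=\mathbb E\,\varphi(\mathrm{Po}(z))=\sum_{i\ge1}g_i\Pr[\mathrm{Po}(z)<i].$$

Since $F'(z)=-\mathbb E\,g_{\mathrm{Po}(z)+1}$, the function $F$ is also convex and nonincreasing.

For $K>0$, let $\tau(\mathcal P,K)$ be the least $t\ge1$ such that

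$$F(tj)\le t\varphi(j)+j/K\tag{3}$$

for every curve of $\mathcal P$ and every integer $j\ge1$. Condition (3) persists when $t$ increases, and $\tau$ is nondecreasing in $K$.

Put $I(t)=t-1-\ln t$. The Chernoff bound gives, for $t\ge1$,

$$F(tj)\le\varphi(j)+\sum_{i\le j}g_i\Pr[\mathrm{Po}(tj)<i]\le\varphi(j)+g_1\,j\,\mathrm e^{-jI(t)},\tag{4}$$

so $\tau$ is finite. We will use $I(t)\ge t/2-1$, and $I(1+\varepsilon)\ge\varepsilon^2/4$ for $0\le\varepsilon\le1$. Finally, let

$$L=\lceil\ln\Delta\rceil,\qquad K^+=2L^2\Delta,\qquad K^-=\Delta/L^{14}.$$

Dropping integrality from (1) gives a linear program of polynomial size, with one shortfall variable for each element and scenario. Let $x$ be an optimal solution and $\mathrm{LP}$ its value.

Fix a rational $t\ge1$ and let $\alpha=t+1/L$. Call $S$ *saturated* if $\alpha x_S\ge d(S)$. Let $\mathcal S_e$ be the family of unsaturated sets containing $e$, and define

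$$a_e=\sum_{S\ni e\text{ saturated}}d(S),\qquad u_e=\sum_{S\in\mathcal S_e}x_S,\qquad \gamma_e=\min\Big\{\gamma\ge0:\sum_{S\in\mathcal S_e,\ c(S)\le\gamma}d(S)\ge u_e\Big\}.$$

Let $b_e$ be the number of $i\in\{1,\dots,\lceil u_e\rceil\}$ with $\pi_e\Pr[r_e\ge a_e+i]>\gamma_e$.

Define a random vector $X$ as follows. If $S$ is saturated, then $X_S=d(S)$. Otherwise $X_S\in\{\lfloor tx_S\rfloor,\lceil tx_S\rceil\}$ is chosen independently with mean $tx_S$. With $N_e=\sum_{S\in\mathcal S_e}X_S$, put

$$\psi_e(k)=\gamma_e(b_e-k)^++f_e(a_e+\max\{k,b_e\}),\qquad \Phi=\sum_Sc(S)X_S+\sum_e\psi_e(N_e).$$

**Algorithm 1** (with parameter $t$)

**Step 1:** Compute $x$ and the numbers $a_e,u_e,\gamma_e,b_e$.

**Step 2:** Fix the coordinates of $X$ one at a time so that the conditional expectation of $\Phi$ never increases.

**Step 3:** For each $e$ in turn, while the sets of $\mathcal S_e$ cover $e$ fewer than $b_e$ times, add a copy of a set of $\mathcal S_e$ that costs at most $\gamma_e$ and is below its bound. Output the result.

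**Lemma 1.** *Algorithm 1 runs in polynomial time and outputs a feasible solution of (1) of value at most $\mathbb E\Phi$.*

*Proof.* At any point of Step 2, each $N_e$ is a constant plus at most $|\mathcal S|$ independent Bernoulli variables. Its distribution, and hence the conditional expectation of $\Phi$, can be computed by dynamic programming. An unsaturated set has $\lceil tx_S\rceil\le d(S)$, so $X$ is feasible.

The sets of $\mathcal S_e$ of cost at most $\gamma_e$ have total bound at least $\lceil u_e\rceil\ge b_e$, so Step 3 can always be carried out. For each $e$ it adds at most $(b_e-N_e)^+\le|\mathcal S|$ copies. Afterwards $e$ is covered at least $a_e+\max\{N_e,b_e\}$ times. The output therefore costs at most the value of $\Phi$ reached in Step 2. □

The next lemma is proved in Section 3.

**Lemma 2.** *If each element $e$ fits a profile $\mathcal P_e$ with $\tau(\mathcal P_e,K^+)\le t$, then $\mathbb E\Phi\le(t+1/L)\,\mathrm{LP}$.*

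We also use the ratio of [1], which has the following combinatorial proof.

**Lemma 3.** *A greedy algorithm finds a solution of (1) of value at most $H(\Delta)\,\mathrm{LP}$ in polynomial time.*

*Proof.* Let $v_0=0$, and let $v_1<\dots<v_k$ be the positive values of $r_e$. Give $e$ the hard demand $v_k$. For each $l\ge1$, add a singleton $\{e\}$ with cost $\pi_e\Pr[r_e\ge v_l]$ and bound $v_l-v_{l-1}$.

Given real coverage $y\ge0$, the cheapest way to supply the remaining $(v_k-y)^+$ units by these singletons costs $\int_y^\infty\pi_e\Pr[r_e>s]\,ds=f_e(y)$. It is integral when $y$ is. Thus (1) and its relaxation are equivalent to an instance of SMC with upper bounds and its relaxation. Infinite bounds can be replaced by the largest demand.

Repeatedly buying an available copy of least cost per unsatisfied element costs at most $H(\Delta)$ times the value of this relaxation [4], [15, Section 13.2.1]. The same set can be bought until its bound is reached or one of its elements becomes satisfied. Hence $O(|\mathcal S|+|U||\Omega|)$ batches suffice, where $\Omega$ is the set of scenarios. □

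**Theorem 1.** *There is a deterministic polynomial-time algorithm for Stochastic SMC (1) with the following guarantee. If each element $e$ fits a profile $\mathcal P_e$, the output has value at most*

$$\min\Big\{H(\Delta),\ \max_{e\in U}\tau(\mathcal P_e,K^+)+\frac2L\Big\}\cdot\mathrm{LP}.$$

*Proof.* Run the algorithm of Lemma 3, run Algorithm 1 for $t=1,1+\frac1L,\dots,L+1$, and return the best solution. Let $\tau^*=\max_e\tau(\mathcal P_e,K^+)$. If $\tau^*\le L+1$, one value of $t$ lies in $[\tau^*,\tau^*+1/L]$, and Lemmas 1 and 2 apply. Otherwise $H(\Delta)<\tau^*$. □

Let $\mathcal C(\mathcal P,\Delta)$ be the class of instances in which all sets have size at most $\Delta$ and all elements fit $\mathcal P$. The following converse is proved in Section 4.

**Theorem 2.** *There is an absolute constant $\Delta_0$ such that, for every $\Delta\ge\Delta_0$ and every profile $\mathcal P$, no polynomial-time algorithm has ratio less than $\tau(\mathcal P,K^-)-2/L$ on $\mathcal C(\mathcal P,\Delta)$, unless NP = ZPP.*

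Let $\rho$ be the infimum of the ratios of polynomial-time algorithms on $\mathcal C(\mathcal P,\Delta)$. When $r$ is not identically zero, define

$$\beta(\mathcal P,K)=\sup_{a,j}\ \frac1j\ln\min\Big\{K,\ \frac{\Pr[r>a]}{\mathbb E(r-a-j)^+}\Big\}.$$

The supremum is over integers $j\ge1$ and $0\le a\le A$ with $\Pr[r>a]>0$, and division by zero gives $\infty$. Section 5 proves the following.

**Theorem 3.** *Let $\mathcal P=(r,A,\Theta)$ with $r$ not identically zero, and let $\Delta\to\infty$. The upper bounds on $\rho$ below are achieved by the algorithm of Theorem 1. The lower bounds assume NP ≠ ZPP.*

*(a) If $\Theta=\infty$ and $\tau=\tau(\mathcal P,\Delta)$, then, uniformly in $r$ and $A$,*

$$\rho=\Big(1\pm O\big(\sqrt{\ln\ln\Delta/\ln\Delta}\big)\Big)\tau\qquad\text{and}\qquad|\tau-\beta(\mathcal P,\Delta)|\le2+\ln\tau.$$

*(b) If $r$ is fixed with largest value $R$, $A=0$ and $\Theta=\infty$, then $\rho=(\ln\Delta)/R\pm O(\ln\ln\Delta)$.*

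*In (c) and (d), let $R\ge\ln^2\Delta$ be an integer and let $\Theta\ge1$.*

*(c) Fix a rational $q\in(0,1)$. Let $r\le R$ and $\Pr[r\ge i]=q^i$ for $0\le i\le R$. If $A=0$ or $\Theta\le\Delta$, then*

$$\rho=\frac{\ln(1/q)}{1-q}\pm o(1).$$

*(d) Fix a rational $\mu>0$, and let $r$ be $\mathrm{Po}(\mu)$ conditioned on being at most $R$. If $A=0$, then*

$$\rho=\ln\ln\Delta-\ln\ln\ln\Delta-1-\ln\mu\pm o(1).$$

*If $A$ is arbitrary and $\Theta\le\Delta$, then $\rho=\ln\ln\Delta-\ln\ln\ln\Delta\pm O(1)$.*

## 3. Proof of Lemma 2

Fix $e$ and omit its subscript from $a_e,u_e,\gamma_e,b_e,N_e$. Put

$$s_i=\pi_e\Pr[r_e\ge a+i],\qquad Q=\sum_{i>\lceil u\rceil}(s_i-\gamma)^+.$$

If $\gamma>0$, then $\gamma$ is the cost of a set containing $e$, so $\varphi=\varphi_{a,\pi_e/\gamma}$ is a curve of $\mathcal P_e$. If $\gamma=0$, take the zero curve. In both cases $\gamma g_i=\min\{\gamma,s_i\}$.

We have $\psi_e(k)=\sum_{i>k}s_i'$, where $s_i'=\gamma$ for $i\le b$ and $s_i'=s_i$ for $i>b$. Since $s_i$ is nonincreasing, the definition of $b$ gives $s_i'=\gamma g_i$ for all $i\le\lceil u\rceil$. For larger $i$ we have $s_i'=\gamma g_i+(s_i-\gamma)^+$. Hence

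$$\psi_e(k)\le\gamma\varphi(k)+Q\qquad(k\in\mathbb Z_+).\tag{5}$$

Moreover $x(e)\le a+u$, so

$$f_e(x(e))\ge f_e(a+u)=\sum_is_i\min\{1,(i-u)^+\}\ge\gamma\varphi(u)+Q.\tag{6}$$

For $S\in\mathcal S_e$ and $k\in\mathbb Z_+$, linearity between integers and Jensen's inequality give

$$\mathbb E\,\varphi(k+X_S)=\varphi(k+tx_S)\le\mathbb E\,\varphi(k+\mathrm{Po}(tx_S)).$$

Replacing the summands of $N$ one at a time by independent Poisson variables, we get $\mathbb E\,\varphi(N)\le F(tu)$.

By assumption, $F(ty)\le t\varphi(y)+y/K^+$ at all positive integers $y$. It also holds at $y=0$. The left side is convex and the right side is linear between consecutive integers, so it holds for all real $y\ge0$. With (5) and (6), this yields

$$\mathbb E\,\psi_e(N)\le t\gamma\varphi(u)+\frac{\gamma u}{K^+}+Q\le t f_e(x(e))+\frac{\gamma u}{K^+}.\tag{7}$$

It remains to charge the last term to the sets. By minimality of $\gamma$, the sets of $\mathcal S_e$ with cost below $\gamma$ have total bound at most $u$. They are unsaturated, so their total $x$-value is at most $u/\alpha$. Therefore

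$$\gamma u\le\frac{\alpha}{\alpha-1}\sum_{S\in\mathcal S_e}c(S)x_S\le2L\sum_{S\in\mathcal S_e}c(S)x_S.\tag{8}$$

Now sum (7) over $e$ and use (8). An unsaturated set is charged at most $(t+2L\Delta/K^+)c(S)x_S=\alpha c(S)x_S$ in total. A saturated set costs $c(S)d(S)\le\alpha c(S)x_S$. Each penalty term is multiplied by $t\le\alpha$. Thus $\mathbb E\Phi\le\alpha\,\mathrm{LP}$. □

## 4. Proof of Theorem 2

In this section $K=K^-$, and $\Delta$ exceeds a sufficiently large absolute constant. Since $I(2L)\ge L-1$, inequality (4) gives, for every curve and every $j\ge1$,

$$F(2Lj)\le\varphi(j)+\frac j{2K},\qquad\text{and hence}\qquad\tau(\mathcal P,K^-)\le2L.\tag{9}$$

Suppose an algorithm has ratio $\rho_0$ with $1\le\rho_0<\tau(\mathcal P,K)-2/L$. Choose $\alpha$ with $\rho_0+2/L<\alpha<\tau(\mathcal P,K)$. Then there are a curve $\varphi=\varphi_{a,\theta}$ of $\mathcal P$ and an integer $j\ge1$ with

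$$F(\alpha j)>\alpha\varphi(j)+j/K.\tag{10}$$

By continuity we may take $\theta$ rational. We first turn (10) into a price for the sets.

**Lemma 4.** *We have $j\le4L^3$ and $\varphi(0)\le B:=8L^4$. There is a rational $\kappa\ge j/(4LK)$ such that $Y=\kappa+\varphi(j)$ satisfies $\alpha Y\le4L^3\kappa$ and*

$$\kappa s+F(sj)\ge\alpha Y+j/K\qquad\text{for all }s\ge0.\tag{11}$$

*Proof.* By (4) and (10),

$$(\alpha-1)\varphi(j)+j/K<j\,\mathrm e^{-jI(\alpha)}.$$

Since $\alpha\ge1+1/L$, this gives $\varphi(j)\le jL$ and $j/(4L^2)\le jI(\alpha)<\ln K\le L$. Thus $j\le4L^3$ and $\varphi(0)\le\varphi(j)+j\le B$.

Let $\kappa_0=-jF'(\alpha j)\ge0$. The convex function $s\mapsto\kappa_0s+F(sj)$ is minimized at $s=\alpha$. As (10) is strict, (11) holds for every rational $\kappa>\kappa_0$ close enough to $\kappa_0$. Taking $s=2L$ in (11) and using (9), we obtain

$$2L\kappa\ge(\alpha-1)Y+j/(2K).$$

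Hence $\kappa\ge j/(4LK)$ and $Y\le2L^2\kappa$. Finally, $\alpha\le2L$ by (9). □

We reduce from Label Cover. An instance is a bipartite graph with sides $V$ and $W$, regular on each side, together with alphabets $\Sigma,\Gamma$ and a map $\lambda_{vw}:\Sigma\to\Gamma$ for each edge $vw$. A labeling $\ell$ of $V$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies $vw$ if $\lambda_{vw}(\ell(v))=\ell(w)$.

The PCP theorem [16] and parallel repetition [17] give the following; see [5, Section 2] for regularity. There is an absolute constant $c_0$ such that, for each fixed $0<\delta\le1/2$ and with $|\Sigma|,|\Gamma|\le\delta^{-c_0}$, it is NP-hard to distinguish between:

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a $\delta$ fraction of the edges.

We take $\delta=\Delta^{-6}$ and put

$$\varepsilon=L^{-2},\qquad h=jL^2,\qquad T=4L^3,\qquad m=\lfloor\Delta/4\rfloor L^2|V|.$$

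Create a *main set* $S_{i,v,\sigma}$ for each $i\in\{1,\dots,h\}$, $v\in V$ and $\sigma\in\Sigma$. It has no upper bound and costs $C=\kappa m/(h|V|)$. By Lemma 4, $C\ge L^{13}/20\ge1$.

Generate $m$ elements independently, each as follows.

1. Choose $w\in W$ uniformly, and choose independent uniform neighbors $v_1,\dots,v_h$ of $w$.
2. For each $\xi\in\Gamma$, independently choose a uniform $j$-element subset $J_\xi$ of $\{1,\dots,h\}$.
3. Put the element in $S_{i,v,\sigma}$ exactly when $v=v_i$ and $i\in J_{\lambda_{vw}(\sigma)}$.

Then delete every element that lies in a main set of size at least $\Delta$.

A main set contains a given element with probability $\varepsilon/|V|$, so its expected size is at most $\Delta/4$. An element lies in at most $h|\Sigma|=\Delta^{O(1)}$ main sets. By the Chernoff bound, it is deleted with probability at most $\Delta^{O(1)}\mathrm e^{-\Omega(\Delta)}\le\Delta^{-2}$. So, with probability at least $1-1/\Delta$, at most $m/\Delta$ elements are deleted.

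Each remaining element receives the demand $r$, the penalty $\theta$, an unbounded singleton of cost 1, and a singleton of cost 0 with bound $a$. The instance belongs to $\mathcal C(\mathcal P,\Delta)$. (If equal sets are not allowed, add a private element of penalty zero to each set.)

Let $X$ give the numbers of copies of the main sets, and let $|X|=s\,h|V|$ be their total. If $X$ covers an element $k$ times, the least possible sum of its singleton costs and its expected penalty is

$$\sum_{i>k}\min\{1,\theta\Pr[r\ge a+i]\}=\varphi(k).$$

The best solution extending $X$ therefore has value

$$m\kappa s+\sum_{e\text{ not deleted}}\varphi(X(e)).\tag{12}$$

In the Yes case, take a labeling $\ell$ satisfying all edges and buy each $S_{i,v,\ell(v)}$ once. Then $s=1$, and each element is covered once for each $i\in J_{\ell(w)}$, that is, exactly $j$ times. The optimum is thus always at most $mY$.

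**Lemma 5.** *In the No case, fix $X$ with $s\le T$. A random element $e$, before deletions, satisfies*

$$\nu:=\mathbb E\,\varphi(X(e))\ge F\Big(\frac{sj}{1-\varepsilon}\Big)-\frac B\Delta.$$

*Proof.* Let $N=\sum_{i,\sigma}X_{i,v_i,\sigma}$. By regularity each $v_i$ is uniform on $V$, so $\mathbb EN=sh$. Let $\Lambda_{i,v}=\{\sigma:X_{i,v,\sigma}>0\}$. Say that $i\ne i'$ *clash* if $\lambda_{v_iw}(\Lambda_{i,v_i})$ and $\lambda_{v_{i'}w}(\Lambda_{i',v_{i'}})$ intersect.

Fix $i\ne i'$ and consider the following random labeling. Each $v$ takes a uniform label from $\Lambda_{i,v}$. Each $w$ chooses a uniform neighbor $v'$ and a uniform $\sigma'\in\Lambda_{i',v'}$, and takes the label $\lambda_{v'w}(\sigma')$. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least

$$\Delta^{-4}\Pr[i,i'\text{ clash and }N\le\Delta^2],$$

and it is at most $\delta$. By Markov's inequality and a union bound, the probability of any clash is therefore at most

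$$Th/\Delta^2+h^2\Delta^4\delta\le1/\Delta.$$

Condition on a choice of $w,v_1,\dots,v_h$ without a clash. Each $\xi\in\Gamma$ is then the image of bought labels for at most one index $i$. Consequently $X(e)=\sum_\xi n_\xi\zeta_\xi$, where the $n_\xi$ are fixed nonnegative integers with sum $N$ and the $\zeta_\xi$ are independent Bernoulli variables with mean $j/h=\varepsilon$.

Among variables in $[0,n_\xi]$ with mean $\varepsilon n_\xi$, the variable $n_\xi\zeta_\xi$ maximizes the expectation of every convex function. Replacing these variables one at a time by binomial variables shows that the conditional expectation of $\varphi(X(e))$ is at least $\mathbb E\,\varphi(\mathrm{Bin}(N,\varepsilon))$. This is at least $F(N\varepsilon/(1-\varepsilon))$, because $\mathrm{Po}(\varepsilon/(1-\varepsilon))$ stochastically dominates a Bernoulli variable with mean $\varepsilon$.

Since $0\le F\le B$, we obtain $\nu\ge\mathbb E\,F(N\varepsilon/(1-\varepsilon))-B/\Delta$. Jensen's inequality completes the proof. □

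We now finish the No case. Put $\eta=1/(4K)$. For fixed $X$, the $m$ values $\varphi(X(e))$ are independent and lie in $[0,B]$. If $\nu>0$, the Chernoff bound shows that their average is below $(1-\varepsilon)\nu-\eta$ with probability at most

$$\exp\Big(-\frac{m(\varepsilon\nu+\eta)^2}{2B\nu}\Big)\le\exp\Big(-\frac{2m\varepsilon\eta}B\Big)\le\exp\Big(-\frac{L^{10}|V|}{80}\Big).$$

If $\nu=0$, this event is impossible. The number of vectors $X$ with $s\le T$ is

$$\binom{(|\Sigma|+T)h|V|}{Th|V|}\le\big(\mathrm e(|\Sigma|+1)\big)^{Th|V|}=\exp\big(O(L^9|V|)\big).$$

Hence, with probability at least $1/2$, the event occurs for none of these vectors and at most $m/\Delta$ elements are deleted.

Assume this outcome, and let $s'=s/(1-\varepsilon)$. If $s\le T$, then by Lemma 5 and (11), the value (12) divided by $m$ is at least

$$(1-\varepsilon)\big(\kappa s'+F(s'j)\big)-\eta-\frac{2B}\Delta\ \ge\ (1-\varepsilon)\alpha Y+\frac1K\Big(\frac34-\varepsilon-\frac{16}{L^{10}}\Big)\ \ge\ (1-\varepsilon)\alpha Y.$$

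If $s>T$, it is at least $\kappa T\ge\alpha Y$. Since $(1-\varepsilon)\alpha\ge\alpha-2/L>\rho_0$, the optimum exceeds $\rho_0mY$.

For fixed $\Delta$ and $\mathcal P$, the construction takes polynomial time. The assumed algorithm returns a value at most $\rho_0mY$ always in the Yes case, and with probability at most $1/2$ in the No case. Thus NP ⊆ coRP, which implies NP = ZPP. □

## 5. Proof of Theorem 3

By Theorems 1 and 2,

$$\tau(\mathcal P,K^-)-2/L\le\rho\le\tau(\mathcal P,K^+)+2/L.\tag{13}$$

It remains to estimate $\tau$. Throughout this section $\Delta$ is large and $K^-\le K\le K^+$.

**Lemma 6.** *If $\Theta=\infty$ and $\varepsilon=15\sqrt{(\ln L)/L}$, then $\tau(\mathcal P,K^+)\le(1+\varepsilon)\,\tau(\mathcal P,K^-)$.*

*Proof.* Let $t=\tau(\mathcal P,K^-)$, so $t\le2L$ by (9). Let $M=K^+/K^-=2L^{16}$. Fix $j$ and $\varphi=\varphi_{a,\theta}$. We verify (3) for the parameters $(1+\varepsilon)t$ and $K^+$.

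If $g_1\le1/M$, then $M\varphi=\varphi_{a,M\theta}$ is a curve of $\mathcal P$. Applying (3) to it and dividing by $M$ gives $F(tj)\le t\varphi(j)+j/K^+$. If $\varepsilon\varphi(j)\ge j/K^-$, then $F(tj)\le(t+\varepsilon)\varphi(j)$. Either bound suffices.

In the remaining case,

$$\frac{\mathrm e^{-tj}}M\le F(tj)\le\frac{2tj}{\varepsilon K^-}.$$

As $\varepsilon K^-/M=\Delta^{1-o(1)}$, this forces $tj\ge L/3$. For $k<j$ it follows that

$$\frac{\Pr[\mathrm{Po}((1+\varepsilon)tj)=k]}{\Pr[\mathrm{Po}(tj)=k]}=\mathrm e^{-\varepsilon tj}(1+\varepsilon)^k\le\mathrm e^{-tjI(1+\varepsilon)}\le\mathrm e^{-\varepsilon^2L/12}\le L^{-18}.$$

The first inequality in (4) now gives

$$F((1+\varepsilon)tj)\le\varphi(j)+L^{-18}F(tj)\le\varphi(j)+\frac{4j}{\varepsilon L^{17}K^-}\le\varphi(j)+\frac j{K^+}.\qquad\square$$

**Lemma 7.** *If $\Theta=\infty$, then $\tau=\tau(\mathcal P,K)$ and $\beta=\beta(\mathcal P,K)$ satisfy $|\tau-\beta|\le2+\ln\tau$.*

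*Proof.* Curves with $\Pr[r>a]=0$ vanish and can be ignored. For the other $a$, put $G_i=\Pr[r\ge a+i]$ and

$$D_{a,j}=\max\Big\{\frac1K,\ \frac1{G_1}\sum_{i>j}G_i\Big\},\qquad\text{so that}\qquad\beta=\sup_{a,j}\frac{-\ln D_{a,j}}j\ge0.$$

Let $t>2$ solve $I(t)=\beta+1$. Every curve has $g_i\ge g_1G_i/G_1$. Hence

$$g_1j\,\mathrm e^{-jI(t)}\le g_1D_{a,j}\le\max\{1/K,\varphi(j)\}.$$

By (4), condition (3) holds at $t$. So $I(\tau)\le\beta+1$, that is, $\tau\le\beta+2+\ln\tau$.

Conversely, the curve with $\theta=1/G_1$ has $\varphi(0)\ge1$ and $\varphi(j)\le D_{a,j}$. Thus

$$\mathrm e^{-\tau j}\le F(\tau j)\le(\tau+j)D_{a,j}\le(\tau+1)^jD_{a,j},$$

which gives $\beta\le\tau+\ln(\tau+1)$. □

Part (a) follows from (13) and Lemmas 6 and 7. In part (b), the minimum in the definition of $\beta$ is bounded by a constant for $j<R$ and equals $K$ for $j\ge R$. Hence $\beta(\mathcal P,K)=(\ln K)/R$ for large $K$, and (b) follows from (13) and Lemma 7.

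For the other parts, let $t_q=\ln(1/q)/(1-q)$, which exceeds 1 for $0<q<1$.

**Lemma 8.** *Let $n\ge1$. If a curve has $g_{i+1}\ge qg_i$ for $1\le i<n$, then for all $j\ge1$,*

$$F(t_qj)\le\varphi(j)+\frac{g_n}{1-q}\Pr[\mathrm{Po}(t_qj)>n].$$

*Proof.* Put $\tilde g_1=g_1$, $\tilde g_{i+1}=\max\{g_{i+1},q\tilde g_i\}$ and $\tilde\varphi(k)=\sum_{i>k}\tilde g_i$. For $Z=\mathrm{Po}(t_q)$ we have $\mathbb Eq^Z=q$, so

$$\mathbb E\,\tilde\varphi(k+Z)\le\tilde\varphi(k)-\tilde g_{k+1}\,\mathbb E\frac{1-q^Z}{1-q}=\tilde\varphi(k+1).$$

Applying this $j$ times gives $\mathbb E\,\tilde\varphi(\mathrm{Po}(t_qj))\le\tilde\varphi(j)$.

The differences $\delta_i=\tilde g_i-g_i$ are nonnegative, vanish for $i\le n$, and satisfy $\delta_{i+1}\le q\delta_i+g_i-g_{i+1}$. Summing over $i\ge n$ gives $\sum_i\delta_i\le g_n/(1-q)$. So $\chi=\tilde\varphi-\varphi$ is nonincreasing, is constant on $\{0,\dots,n\}$, and takes values in $[0,g_n/(1-q)]$. The lemma follows from

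$$F(t_qj)-\varphi(j)\le\mathbb E\big[\chi(j)-\chi(\mathrm{Po}(t_qj))\big].\qquad\square$$

*Proof of (c).* We first show $\tau(\mathcal P,K)\le t_q$.

If $\Theta\le\Delta$, apply Lemma 8 with $n=\max\{1,R-a\}$. Then $g_n\le\Delta q^R\le(1-q)/K$, so (3) holds.

If $A=0$, inequality (4) gives (3) whenever $jI(t_q)\ge\ln K$. The other $j$ are $O(\ln\Delta)$. For them, apply Lemma 8 with $n=R$ and use

$$\Pr[\mathrm{Po}(t_qj)>R]\le\mathrm e^{t_qj}2^{-R}\le(1-q)/K.$$

For the lower bound, fix $1\le t<t_q$. Since $\mathrm e^{-t(1-q)}>q$, some fixed $j$ has $\mathrm e^{-tj(1-q)}>tq^j$. The curve $\varphi_{0,1}$ has values $\varphi(k)=\frac q{1-q}(q^k-q^R)^+$. Hence

$$F(tj)-t\varphi(j)\ge\frac q{1-q}\big(\mathrm e^{-tj(1-q)}-q^R-tq^j\big),$$

which exceeds $j/K$ for large $\Delta$. Thus $\tau(\mathcal P,K)\to t_q$, and (13) gives (c). □

*Proof of (d).* Implied constants may depend on $\mu$. For $i\le R$, the tail $G_i=\Pr[r\ge i]$ satisfies

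$$\mathrm e^{-\mu}\mu^i/i!\le G_i\le\mathrm e^{\mu}\mu^i/i!.\tag{14}$$

Put $J=\ln K/\ln\ln K$ and

$$t_0=\ln\frac J{\mathrm e\mu}=\ln\ln\Delta-\ln\ln\ln\Delta-1-\ln\mu+o(1).$$

Fix $\varepsilon>0$.

For the lower bound, take $t=t_0-\varepsilon$, $j=\lfloor J\rfloor$ and the curve $\varphi_{0,1}$. By (14),

$$\varphi(j)=O\big((\mathrm e\mu/j)^j\big)=O(\mathrm e^{-t_0j}).$$

Also $t_0j\le\ln K$. The right side of (3) is therefore $O(j\,\mathrm e^{-t_0j})$, whereas $F(tj)\ge G_1\mathrm e^{\varepsilon j}\mathrm e^{-t_0j}$. So (3) fails for large $\Delta$, and $\tau(\mathcal P,K)\ge t_0-\varepsilon$ for every $A$.

For the upper bound with $A=0$, take $t=t_0+\varepsilon$ and any curve. By (4), we need only consider

$$j<\ln K/I(t)=(1+o(1))J.$$

In particular $j<R$. For $i\le j$ we have $g_i\le g_{j+1}G_i/G_{j+1}\le\varphi(j)G_i/G_{j+1}$. With $z=(tj)^{-1/2}$, Markov's inequality gives $\Pr[\mathrm{Po}(tj)<i]\le z^{-i}\mathrm e^{-tj(1-z)}$. By (14) and Stirling's formula,

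$$\sum_iG_iz^{-i}=O(\mathrm e^{\mu/z}),\qquad \frac1{G_{j+1}}=O\Big(j^2\Big(\frac j{\mathrm e\mu}\Big)^j\Big).$$

Substituting these bounds into the first inequality in (4), we get

$$F(tj)\le\varphi(j)\big(1+O(j^2\mathrm e^{-jD})\big),\qquad D=t-\ln\frac j{\mathrm e\mu}-(1+\mu)\sqrt{t/j}.$$

If $j\le t^2$, then $D\ge t/2$. If $j>t^2$, then $D\ge\varepsilon-o(1)$. Since $t\to\infty$, in both cases $j^2\mathrm e^{-jD}=o(1)$ uniformly in $j$. Thus (3) holds, and $\tau(\mathcal P,K)=t_0+o(1)$.

Finally, let $A$ be arbitrary and $\Theta\le\Delta$. Put $n_0=\lceil4\ln\Delta/\ln\ln\Delta\rceil\le R$ and $q=\mathrm e^{-2\mu}\mu/n_0$. By (14), $G_{i+1}\ge qG_i$ for $i<n_0$, and $G_{n_0}\le\Delta^{-3}$. Lemma 8 applies to every curve with $n=\max\{1,n_0-a\}$, and $g_n\le\Delta^{-2}\le(1-q)/K$. Therefore

$$\tau(\mathcal P,K)\le t_q=\ln\ln\Delta-\ln\ln\ln\Delta+O(1).$$

Together with (13), these estimates prove (d). □

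## 6. Conclusion

We replaced the ratio $H(\Delta)$ for Stochastic SMC by one that depends on the demand distributions. It is never larger, and it is far smaller in the Poisson and geometric cases of Theorem 3. When penalties are unrestricted, it is asymptotically optimal for every distribution unless NP = ZPP. The ratio $H(\Delta)$ is reached by a greedy algorithm, but Algorithm 1 solves an LP. It would be of interest to reach the new ratio combinatorially, and to derandomize the reduction of Section 4.
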